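\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{The Information in One Noisy Particle:\\[2pt] Partially Observed McKean--Vlasov Diffusions and Particle Systems with a Stable Cycle}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we determine how much one particle, observed with noise at times $1,\dots,T$, reveals about a scalar drift parameter of a mean-field system of $N\le\infty$ particles. The case $N=\infty$ is the partially observed McKean--Vlasov diffusion. The coefficients are smooth and elliptic on a torus. We assume that the McKean--Vlasov law is attracted to a linearly stable cycle, that the period has a non-zero derivative in the parameter, and that the observations are sensitive to the phase. If $T\to\infty$ and $N$ is at least some positive power of $T$, we prove local asymptotic normality with information
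$$
\beta^2\,\frac{NT}{D}\Big(1-\frac{\tanh\lambda}{\lambda}\Big),\qquad \lambda=T\sqrt{JD/N},
$$
where $\beta,D,J$ are constants of the model. The rate is therefore $T^{3/2}$ for $N\gtrsim T^2$ and $\sqrt{NT}$ for $N\ll T^2$. In the second case the one particle carries a fixed fraction of the information in the continuous paths of all $N$ particles, and the fraction does not depend on the observation noise. The McKean--Vlasov and $N$-particle laws of the data merge if and only if $N/T^2\to\infty$. For the frequency of the synchronized Kuramoto model with additive noise, we prove that the global maximum likelihood estimator attains the bound in all of these regimes.
\end{abstract}

\section{Introduction}

We study inference for a McKean--Vlasov (MV) stochastic differential equation when the data are noisy measurements of one path at times $1,\dots,T$. The equation describes a single member of a large population, such as a neuron in a network, and its drift depends on the law of the solution.

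Jasra, Maama and Tempone \cite{jmt} proposed a Monte Carlo method for maximum likelihood in this model; see \cite{jw} for a Bayesian counterpart. They replace the unknown law by the empirical measure of $N$ simulated particles and average the likelihood over those particles. Their first example is the frequency of a Kuramoto oscillator. They leave open how far their target lies from the true maximum likelihood estimator (MLE). To judge that distance one has to know how accurate the MLE is, and how large $N$ must be before the particle and MV likelihoods agree. The second question also concerns modelling, since real populations are finite. We answer both for populations that oscillate.

The asymptotic results that we know of treat two other situations. In the first, all particles are observed on a fixed interval and drift parameters are estimated at rate $\sqrt N$ \cite{dmh,hp}. In the second, a particle is observed for a long time near a stationary state and the relevant rate is $\sqrt T$; see \cite{pz}, and \cite{skp} for recursive methods that use auxiliary particles. For a deterministic periodic signal, the rate $T^{3/2}$ for the period is classical, both in time series \cite{walker} and in diffusions \cite{hk}. In a finite population the oscillation is not deterministic, because its phase diffuses on the time scale $N$. This was proved for the Kuramoto model in \cite{bgp14} and for a class of mean-field cycles in \cite{lp}; see also \cite{ban}. Those results describe the empirical measure. They do not give the likelihood of a partially observed particle.

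We consider smooth elliptic models on a torus, with a scalar parameter that changes the period of a stable and observable cycle. We let $T\to\infty$ with $N\ge T^\alpha$ for an arbitrary fixed $\alpha>0$. The results are the following.
\begin{itemize}
\item We prove local asymptotic normality (LAN) and find the information, with its exact constant, throughout this range. It passes from order $T^3$ to order $NT$ when $N$ is of order $T^2$.
\item We show that the MV and particle laws of the data merge for $N\gg T^2$, are contiguous but distinct for $N\asymp T^2$, and are asymptotically singular for $N\ll T^2$.
\item For the Kuramoto model with additive noise we prove that the global MLE is efficient. When $T^2/N$ has a finite limit, we also find the limiting law of the difference between the particle and MV maximizers.
\end{itemize}
The most surprising case is $N\ll T^2$. One noisy particle then gives the same rate as continuous observation of the whole population, and the constant is free of the noise level. For the Kuramoto model at twice the critical coupling, it retains about $97.5\%$ of the complete information. This remains true for $T\gg N$, when the population has lost all memory of the MV phase. The main difficulty there is to show that nothing except the phase leaks from the hidden particles into the data. We do so by steering them with a control whose effect vanishes, in total variation, once their labels are forgotten.

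Section \ref{sec:problem} gives the models and assumptions. Section \ref{sec:theory} states and discusses the general theorems, and Section \ref{sec:kur} treats the Kuramoto model. All proofs are in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

Let $\TT=\RR/2\pi\mathbb Z$ and $\theta\in\RR$. We take the equation of \cite{jmt} on $\TT^d$:
\begin{equation}\label{eq:mv}
dX_t=b_\theta(X_t,\mu_{t,\theta})dt+\sigma(X_t)dW_t,\qquad
b_\theta(x,\mu)=a_\theta\Big(x,\int\xi_\theta(x,x')\mu(dx')\Big).
\end{equation}
Here $X_0=x_0$ is known and $\mu_{t,\theta}$ is the law of $X_t$. Given the path, the observations $Y_1,\dots,Y_T$ are independent and $Y_n$ has density $G(X_n,\cdot)$ on a standard Borel space $\mathsf Y$. We call $G$ the sensor, and we write $\PP^\infty_\theta$ for the law of $Y_{1:T}$.

\begin{itemize}
\item[(\textbf{A1})] The functions $a,\xi,\sigma$ are $C^\infty$ in all their arguments, including $\theta$, and $\sigma(x)$ is invertible for every $x$. The density $G$ is positive, bounded and does not depend on $\theta$.
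\end{itemize}

\subsection{Particle Systems}

For finite $N$, let $W^0,\dots,W^N$ be independent Brownian motions and set
\begin{equation}\label{eq:ps}
dX^i_t=b_\theta(X^i_t,\mu^N_t)dt+\sigma(X^i_t)dW^i_t,\quad X^i_0=x_0,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.
\end{equation}
In the \emph{network model} the sensor observes $X^1$, a member of the population. In the \emph{tracer model} it observes $X^0$, which feels the population but does not act on it. The likelihood of the tracer model is the particle likelihood of \cite[Section 3.3.1]{jmt}, without time discretization. All our results hold for both models, and $\PP^N_\theta$ denotes the law of $Y_{1:T}$ in either one.

\subsection{Oscillating Laws}

Fix $\theta_0$, which we drop from the notation, and put $\Sigma=\sigma\sigma^\top$. The law $\mu_t$ solves
$$
\partial_t\mu_t=\mathcal A(\mu_t),\qquad \mathcal A(\mu)=\tfrac12\sum_{j,k}\partial_j\partial_k(\Sigma_{jk}\mu)-\operatorname{div}\big(b(\cdot,\mu)\mu\big).
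$$
\begin{itemize}
\item[(\textbf{A2})] This equation has a non-constant periodic solution $q_t$, consisting of probability densities, with minimal period $\Pi$. On square integrable functions of integral zero, the period map of $\partial_t\nu=\mathcal A'(q_t)\nu$ has $1$ as an algebraically simple eigenvalue, and the rest of its spectrum lies in the open unit disc. The law $\mu_t$ approaches $\Gamma=\{q_t\}$ weakly as $t\to\infty$.
\end{itemize}
The densities $q_t$ are smooth and positive. By Lemma \ref{lem:iso} we can choose the time origin of $q$ so that $\mu_t-q_t\to0$ exponentially fast, and we do so.

There is a smooth $\Pi$-periodic function $z_t(x)$, the phase response, such that $\int z_t\,\partial_tq_t=1$ and $\int z_t\nu_t$ is constant along every zero-mass solution of the linearized equation. Its spatial gradient is unique. For periodic $f$ write $\langle f\rangle=\Pi^{-1}\int_0^\Pi\!\int f_tq_t\,dx\,dt$, and define
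\begin{equation}\label{eq:const}
v_t=\sigma^{-1}\partial_\theta b(\cdot,q_t),\qquad
\beta=\langle v\cdot\sigma^\top\nabla z\rangle,\qquad
D=\langle|\sigma^\top\nabla z|^2\rangle>0,\qquad F=\langle|v|^2\rangle .
\end{equation}
The derivative $\partial_\theta b$ is taken with the measure held fixed.
\begin{itemize}
\item[(\textbf{A3})] We have $\beta\ne0$. For every $u\in\RR$ there is an $n\in\mathbb N$ such that $\int(\partial_tq)_{u+n}(x)G(x,\cdot)dx$ is not almost everywhere zero.
\end{itemize}

One more constant is needed. Advance the mean field by a time $u$, so that the drift in \eqref{eq:mv} becomes $b(\cdot,\mu_{t+u})$. Let $J_T$ be the Fisher information of $Y_{1:T}$ about $u$ at $u=0$, and set
$$
J=\lim_{T\to\infty}J_T/T .
$$
Lemma \ref{lem:hmm} shows that the limit exists and lies in $(0,\infty)$. Of the four constants, only $J$ depends on the sensor.

\subsubsection{Discussion of Assumptions}

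Assumption (A2) is the usual definition of a linearly stable limit cycle, with the initial law in its basin. It requires no symmetry, gradient structure or weak interaction. The classical perturbation formula for cycles gives $\beta=-\partial_\theta\log\Pi$, so the first part of (A3) says that $\theta$ changes the period. The second part holds whenever $G$ is injective on signed measures. It also holds if $\Pi$ is irrational and the law of an observation is not constant along the cycle.

\section{Theory}\label{sec:theory}

\subsection{Main Results}

All limits are taken along sequences such that, for some fixed $\alpha>0$,
\begin{equation}\label{eq:regime}
T\to\infty,\qquad T^\alpha\le N=N_T\le\infty .
\end{equation}
Define
$$
\lambda_{T,N}=T\sqrt{\frac{JD}{N}},\qquad
\iota(\lambda)=\frac1{\lambda^2}\Big(1-\frac{\tanh\lambda}{\lambda}\Big),\quad \iota(0)=\frac13,\qquad
\II_{T,N}=\beta^2JT^3\,\iota(\lambda_{T,N}).
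$$
For finite $N$ this is the expression in the abstract. In particular
$$
\II_{T,N}\sim\frac{\beta^2JT^3}{3}\quad\text{if }N/T^2\to\infty,\qquad\qquad
\II_{T,N}\sim\frac{\beta^2NT}{D}\quad\text{if }N/T^2\to0 .
$$

\begin{theorem}\label{thm:lan}
Assume (A1--3) and \eqref{eq:regime}. There are statistics $\Delta_T=\Delta_T(Y_{1:T})$ such that, under $\PP^N_{\theta_0}$, we have $\Delta_T\Rightarrow\mathcal N(0,1)$ and, for every convergent real sequence $h_T\to h$,
$$
\log\frac{d\PP^N_{\theta_0+h_T\II_{T,N}^{-1/2}}}{d\PP^N_{\theta_0}}=h\Delta_T-\frac{h^2}2+o_P(1).
$$
\end{theorem}

By the convolution and local minimax theorems \cite[Chapter 8]{vdv}, $1/\II_{T,N}$ is the asymptotic lower bound for the variance of an estimator. The next result says when the population can be replaced by its mean-field limit.

\begin{theorem}\label{thm:tv}
Assume (A1--3) and \eqref{eq:regime}, and let $\lambda_{T,N}\to\lambda\in[0,\infty]$. The total variation distance between $\PP^N_{\theta_0}$ and $\PP^\infty_{\theta_0}$ tends to $0$ if $\lambda=0$, to a number in $(0,1)$ if $0<\lambda<\infty$, and to $1$ if $\lambda=\infty$. For $\lambda<\infty$ the two sequences of laws are mutually contiguous.
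\end{theorem}

\subsection{Discussion of the Results}

The population acts as a clock. Apart from a deterministic drift of order $1/N$, its error at time $t$ is roughly
$$
\beta(\theta-\theta_0)t+\sqrt{D/N}\,B_t,
$$
where $B$ is a Brownian motion. The observed particle reads this clock with information $J$ per observation. For $N\gg T^2$ the reading error dominates, and for $N\ll T^2$ the error of the clock dominates.

In the second case, continuous observation of all particles has information $NTF$, by \eqref{eq:complete} below. One noisy particle therefore retains the fraction
\begin{equation}\label{eq:fraction}
\frac{\beta^2}{DF}\in(0,1],
\end{equation}
for every sensor that satisfies our assumptions. This is the squared cosine of the angle between $v$ and $\sigma^\top\nabla z$.

The empirical measure stays close to the MV law as long as $T\ll N$, by Lemmas \ref{lem:poc} and \ref{lem:phase}. Theorem \ref{thm:tv} shows that the MV likelihood fails much earlier, at $T\asymp\sqrt N$. Between these two scales propagation of chaos holds at each time, and yet one noisy particle suffices to reject the MV model.

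We do not treat vector parameters, non-compact state spaces, time discretization, or horizons longer than every power of $N$. Efficiency of the global MLE is proved only for the model of the next section.

\section{The Stochastic Kuramoto Model}\label{sec:kur}

\subsection{Model}

On $\TT$ consider
\begin{equation}\label{eq:kur}
dX_t=\Big(\theta-K\int\sin(X_t-x)\mu_t(dx)\Big)dt+\sigma dW_t,\qquad Y_n=X_n+\varepsilon_n \pmod{2\pi}.
\end{equation}
The constants $K>\sigma^2>0$ are known. The errors $\varepsilon_n$ are i.i.d.\ with a known, positive and bounded density, and $\EE e^{i\varepsilon_1}\neq0$. Wrapped Gaussian noise of any variance is allowed. We use the attractive sign of the interaction, which produces the synchronization described in \cite[Section 4.1]{jmt}. The equation displayed there has the opposite sign, and the observations there are not wrapped.

The synchronized profile is $q(x)=e^{\kappa\cos x}/(2\pi\mathrm I_0(\kappa))$. Here $\mathrm I_j$ are the modified Bessel functions and $\kappa>0$ solves $\sigma^2\kappa=2K\mathrm I_1(\kappa)/\mathrm I_0(\kappa)$.

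For every $N\le\infty$, adding $\vartheta$ to $\theta$ has the same effect on the data as the map $y_n\mapsto y_n+n\vartheta$. We therefore regard $\theta$ as a point of $\TT$. All values of $\theta_0$ give the same statistical problem, and we compute the constants at $\theta_0=1$. They turn out to be
\begin{equation}\label{eq:kconst}
\beta=1,\qquad D=\frac{\sigma^2}{1-\mathrm I_0(\kappa)^{-2}},\qquad F=\frac1{\sigma^2}.
\end{equation}
This $D$ is the diffusion constant found in \cite{bgp14}. The fraction \eqref{eq:fraction} is $1-\mathrm I_0(\kappa)^{-2}$, which is about $0.975$ at $K=2\sigma^2$.

\subsection{Results}

Let $\widehat\theta^N$ be a measurable maximizer, over the whole circle, of the likelihood of the model $(\PP^N_\theta)$.

\begin{theorem}\label{thm:kur}
Consider \eqref{eq:kur} under the conditions above and \eqref{eq:regime}. For every $\theta_0$ the conclusions of Theorems \ref{thm:lan} and \ref{thm:tv} hold with the constants \eqref{eq:kconst}. Moreover:
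\begin{enumerate}
\item Under $\PP^N_{\theta_0}$, $\ \II_{T,N}^{1/2}(\widehat\theta^N-\theta_0)=\Delta_T+o_P(1)\Rightarrow\mathcal N(0,1)$.
\item Suppose that $\lambda_{T,N}\to\lambda<\infty$. Put $s_T=\sqrt{JT^3/3}$, $V(0)=1$ and
$$
V(\lambda)=\frac{\lambda^3(\sinh\lambda\cosh\lambda-\lambda)}{6(\lambda\cosh\lambda-\sinh\lambda)^2}.
$$
Under $\PP^\infty_{\theta_0}$,
$$
s_T(\widehat\theta^N-\theta_0)\Rightarrow\mathcal N(0,V(\lambda)),\qquad s_T(\widehat\theta^N-\widehat\theta^\infty)\Rightarrow\mathcal N(0,V(\lambda)-1),
$$
and $V(\lambda)>1$ for $\lambda>0$. Under $\PP^N_{\theta_0}$, $\ s_T(\widehat\theta^\infty-\theta_0)\Rightarrow\mathcal N(0,1+2\lambda^2/5)$.
\end{enumerate}
\end{theorem}

For MV data, the particle likelihood thus reproduces the MLE to within its statistical error when $N\gg T^2$. No fixed multiple of $T^2$ is enough, and $V(\lambda)\sim\lambda/6$ as $\lambda\to\infty$. In the other direction, confidence intervals from the MV model are too short when the data come from a network with $N\asymp T^2$. We make no claim about these two misspecified estimators when $N\ll T^2$.

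\appendix

\section{Theoretical Results}\label{app}

\subsection{Structure}

Section \ref{app:not} fixes notation. In Section \ref{app:tech}, Lemmas \ref{lem:poc}--\ref{lem:phase} construct the phase of the population, Lemmas \ref{lem:lin}--\ref{lem:hmm} show how well the data reveal it, and Lemmas \ref{lem:shuffle}--\ref{lem:blind} show that the rest of the score is invisible. The theorems are proved in Sections \ref{app:main} and \ref{app:kur}. We assume (A1--3) and \eqref{eq:regime} up to the end of Section \ref{app:main}.

\subsection{Notations}\label{app:not}

For a distribution on $\TT^d$, $\|\cdot\|$ is the norm of $H^{-d-3}$, and $\dist$ refers to this norm. The map $x\mapsto\delta_x$ is $C^2$ into $H^{-d-3}$ and Lipschitz into $H^{-d-2}$. The probability measures form a compact set, on which $\|\cdot\|$ metrizes weak convergence and $b$ is Lipschitz. For a random number or distribution, $|\cdot|_p$ is the $L^p$ norm of its absolute value or norm.

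We write $\Phi_t$ for the flow of $\partial_t\mu=\mathcal A(\mu)$ at $\theta_0$, and $\mathscr F_t$ for the filtration of the particles and observations. Put
$$
\delta=\theta-\theta_0,\qquad \epsilon=N^{-1/2}+|\delta|,\qquad \mu^\infty_t=\mu_{t,\theta}.
$$
Constants $C,c>0$ may depend on the exponent $p\ge2$, but never on $N$ or $T$.

Two standard facts are used repeatedly. First, suppose that the drifts of a system differ by bounded adapted processes $e^i_t$ from those of a well-posed reference system with the same $\sigma$ and the same initial state. By Girsanov's theorem and Pinsker's inequality, the two path laws satisfy
\begin{equation}\label{eq:gp}
\|\PP-\PP'\|_{\tv}^2\le C\sum_i\EE\int|e^i_t|^2dt .
\end{equation}
Second, consider an elliptic diffusion on $\TT^d$ whose coefficients have bounded derivatives of all orders. Its transition density over a fixed time is bounded above and below. It is smooth in the endpoints and in parameters of the drift, and it depends continuously on the drift. All bounds depend only on the time, the ellipticity and the bounds for the coefficients.

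\subsection{Technical Results}\label{app:tech}

\begin{lem}\label{lem:poc}
For fixed $L$ and all $r\ge0$, $|\delta|\le1$, $N\le\infty$,
$$
\EE\sup_{t\le L}\|\mu^N_{r+t}-\Phi_t\mu^N_r\|^p\le C_L\epsilon^p .
$$
\end{lem}

\begin{proof}
We use the synchronous coupling of \cite{szn}. Condition on $\mathscr F_r$. Let $\bar X^i$ start at $X^i_r$, use the same Brownian motion as $X^i$, and have drift $b(\cdot,\Phi_t\mu^N_r)$. These processes are independent, and their empirical measure $\bar\mu_t$ has mean $\Phi_t\mu^N_r$.

Each $\delta_{\bar X^i_t}$ is an It\^o process in $H^{-d-3}$ with bounded coefficients. The Burkholder and Marcinkiewicz--Zygmund inequalities therefore bound $\sup_{t\le L}\|\bar\mu_t-\Phi_t\mu^N_r\|$ by $C_LN^{-1/2}$ in $L^p$. Also $\|\mu^N_{r+t}-\bar\mu_t\|\le CN^{-1}\sum_i|X^i_{r+t}-\bar X^i_t|$. Gronwall's lemma gives $N^{-1}\sum_i\EE\sup_{t\le L}|X^i_{r+t}-\bar X^i_t|^p\le C_L\epsilon^p$, and the claim follows. For $N=\infty$, couple one particle and replace averages by expectations.
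\end{proof}

Call a function $\psi$ \emph{regular} if, for each integer $k\ge d+3$, it is $C^\infty$ on a neighbourhood of $\Gamma$ among the unit-mass elements of $H^{-k}$. Its derivative $\psi'(\mu)$ is a function on $\TT^d$, defined up to a constant. Set
\begin{align*}
\mathcal L_0\psi(\mu)&=\int\big\{b(x,\mu)\cdot\nabla+\tfrac12\Sigma(x):\nabla^2\big\}\psi'(\mu)(x)\,\mu(dx),\\
\mathcal L_1\psi(\mu)&=\tfrac12\sum_{j,k}\int\Sigma_{jk}(x)\,\psi''(\mu)[\partial_j\delta_x,\partial_k\delta_x]\,\mu(dx).
\end{align*}
For a probability measure $\mu$, $\mathcal L_0\psi(\mu)$ is the derivative of $\psi(\Phi_t\mu)$ at $t=0$. While $\mu^N_t$ is near $\Gamma$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\begin{split}
d\psi(\mu^N_t)={}&\Big\{(\mathcal L_0+N^{-1}\mathcal L_1)\psi(\mu^N_t)+\int(b_\theta-b)(\cdot,\mu^N_t)\cdot\nabla\psi'(\mu^N_t)\,d\mu^N_t\Big\}dt\\
&+\frac1N\sum_{i=1}^N\big(\sigma^\top\nabla\psi'(\mu^N_t)\big)(X^i_t)\cdot dW^i_t .
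\end{split}
\end{equation}
The function $\psi_0$ below is the isochron map \cite{guck}, which was used for mean-field systems in \cite{lp}. We add correctors, in the spirit of the expansions in $1/N$ of \cite{cst}, in order to reach every polynomial horizon.

\begin{lem}\label{lem:iso}
There are regular functions $\psi_0$, with values in $\RR/\Pi\mathbb Z$, and $\psi_1,\psi_2,\dots$, with real values, and there are constants $\omega_j$, such that
\begin{equation}\label{eq:iso}
\|\Phi_t\mu-q_{\psi_0(\mu)+t}\|\le Ce^{-ct}\dist(\mu,\Gamma),\qquad
\mathcal L_0\psi_0=1,\qquad \mathcal L_0\psi_j+\mathcal L_1\psi_{j-1}=\omega_j .
\end{equation}
Each relation holds for probability measures sufficiently near $\Gamma$. Moreover $\nabla\psi_0'(q_t)=\nabla z_t$.
\end{lem}

\begin{proof}
Fix $k$. The equation is semilinear parabolic, with a $C^\infty$ nonlinearity from $H^{-k}$ to $H^{-k-1}$. Hence the solution path depends smoothly on $\mu\in H^{-k}$, and $\Phi_t\mu$ is jointly smooth in $(t,\mu)$ for $t>0$ \cite[Section 3.4]{henry}.

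The hyperplane $\{\int z_0\,d(\mu-q_0)=0\}$ is transversal to $\Gamma$ at $q_0$. The implicit function theorem gives a smooth return time and a smooth return map $\mathcal R$ near $q_0$. The derivative $\mathcal R'(q_0)$ is the linear period map restricted to the kernel of $z_0$. The period map is smoothing, so its spectrum is the same in every Sobolev space. By (A2), in an equivalent norm $\|\mathcal R'\|\le\rho<1$ near $q_0$.

By the chain rule and induction on $l$, the $l$-th derivative of $\mathcal R^n$ is $O(\rho^n)$ near $q_0$. If $A$ is smooth and $A(q_0)=0$, it follows that $\sum_nA\circ\mathcal R^n$ converges in $C^l$ near $q_0$ for every $l$. The sum is smooth on a fixed neighbourhood, because finitely many iterates bring any of its points as close to $q_0$ as we wish.

For $\mu$ near $\Gamma$, let $t_n(\mu)$ be the successive times at which $\Phi_t\mu$ crosses the hyperplane near $q_0$. Given a regular $\Psi$ with time average $\bar\Psi$ on $\Gamma$, put
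$$
\psi_0(\mu)=-\lim_n t_n(\mu)\pmod\Pi,\qquad
\psi(\mu)=\lim_n\int_0^{t_n(\mu)}\{\Psi(\Phi_t\mu)-\bar\Psi\}dt .
$$
Each limit is locally a smooth term plus a series of the above form, and neither depends on which crossing is counted first. So both functions are regular. By construction $\psi_0(q_t)=t$, $\psi_0(\Phi_t\mu)=\psi_0(\mu)+t$ and $\mathcal L_0\psi=\bar\Psi-\Psi$. The contraction of $\mathcal R$ gives the exponential bound. Differentiating the two identities for $\psi_0$ shows that $\psi_0'(q_t)$ has the defining properties of $z_t$.

Finally, $x\mapsto\partial_j\delta_x$ is $C^k$ into $H^{-k-d-2}$, so $\mathcal L_1$ maps regular functions to regular functions. Take $\Psi=\mathcal L_1\psi_{j-1}$ and $\omega_j=\bar\Psi$ for $j=1,2,\dots$ in turn.
\end{proof}

Fix an integer $m\ge1/\alpha$, so that $T\le N^m$. Let $\mathcal U$ be a small closed tube of probability measures around $\Gamma$ on which \eqref{eq:iso} holds for $j\le m$. Since $\mathcal U$ is compact, the functions $\psi_j$ and their derivatives are bounded and Lipschitz on it.

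Let $t_0$ be a large fixed integer, and let $\zeta$ be the first time after $t_0$ at which $\mu^N_t$ leaves $\mathcal U$. On $[t_0,\zeta]$ define the \emph{clock error} $\tau_t$ as the continuous real lift of $\psi_0(\mu^N_t)-t$ for which $|\tau_{t_0}|$ is smallest. Keep $\tau$ constant before $t_0$ and after $\zeta$. If $\mu^N_{t_0}\notin\mathcal U$, put $\tau=0$. For a smooth periodic vector field $f$ and finite $N$, write
$$
S_t(f)=\frac1{\sqrt{NT}}\sum_{i=1}^N\int_{t_0}^tf_{r+\tau_r}(X^i_r)\cdot dW^i_r .
$$

\begin{lem}\label{lem:phase}
Let $\delta=O(T^{-3/2})$. For $0\le r\le t\le T$ the following hold.
\begin{enumerate}
\item[(a)] $\PP(\zeta\le T)\le C\epsilon^p$ and $|\mu^N_t-q_{t+\tau_t}|_p\le C(\epsilon+e^{-ct})$.
\item[(b)] $|\tau_{t_0}|_p\le C\epsilon$ and $|\tau_t-\tau_r|_p\le C\sqrt{(t-r)/N}+C(t-r)(|\delta|+1/N)$.
\item[(c)] For smooth periodic $f$ and $s\in[0,1]$, $\ T^{-1}\int_0^{sT}\!\int f_{t+\tau_t}\,d\mu^N_t\,dt\to s\langle f\rangle$ in $L^1$.
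\item[(d)] If $\beta\sqrt J\,T^{3/2}\delta\to\gamma$ and $\lambda_{T,N}\to\lambda<\infty$, then $\sqrt{JT}\,\tau_{sT}\Rightarrow\gamma s+\lambda B_s$ in $C[0,1]$, where $B$ is a standard Brownian motion.
\item[(e)] Let $\delta=0$, $N<\infty$ and $\omega^N=\sum_{j=1}^m\omega_jN^{-j}$. For deterministic $t\in[t_0,T]$,
$$
\tau_t=\omega^Nt+\sqrt{T/N}\,\{S_t(\sigma^\top\nabla z)+o_P(1)\}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $L$ so that $Ce^{-cL}\le1/2$ in \eqref{eq:iso}. Let $e_k$ be the supremum in Lemma \ref{lem:poc} for $r=t_0+kL$, and let $\rho_k=\dist(\mu^N_{t_0+kL},\Gamma)$. As long as $\rho_k$ is small,
$$
\rho_{k+1}\le\rho_k/2+e_k,
$$
and the distance to $\Gamma$ within the block is at most $C\rho_k+e_k$.

Since $T$ is at most a power of $1/\epsilon$, Lemma \ref{lem:poc} and Markov's inequality show that, outside an event of probability $O(\epsilon^p)$, all the $e_k$ and $\|\mu^N_{t_0}-\mu_{t_0}\|$ are at most $\sqrt\epsilon$. If $t_0$ is large enough, induction then shows that there is no exit from $\mathcal U$. Summing the recursion in $L^p$ gives $|\dist(\mu^N_t,\Gamma)|_p\le C(\epsilon+e^{-ct})$. Now use the bound in \eqref{eq:iso} at time zero.

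(b) The first bound follows from $\psi_0(\mu_{t_0})=t_0$ and Lemma \ref{lem:poc}. The second follows from \eqref{eq:ito} for $\psi_0$ and Burkholder's inequality.

(c) By (a) we may replace $\mu^N_t$ by $q_{t+\tau_t}$. By (b) we may then freeze $\tau$ on each period. The integral over a period becomes $\Pi\langle f\rangle$.

(d) Apply \eqref{eq:ito} to $\psi_0$. The initial value and the terms of order $1/N$ and $\delta^2$ contribute $O_P(\epsilon+T/N+T\delta^2)=o_P(T^{-1/2})$. By (a) and (c), the remaining drift up to time $sT$ is $\delta T\{\beta s+o_P(1)\}$, uniformly in $s$. In the same way, the quadratic variation is $(T/N)\{Ds+o_P(1)\}$. The martingale functional central limit theorem gives the claim.

(e) Apply \eqref{eq:ito} to $\psi=\sum_{j=0}^mN^{-j}\psi_j=\psi_0+O(1/N)$. By \eqref{eq:iso}, its drift is $1+\omega^N+O(N^{-m-1})$, and $TN^{-m-1}\le1/N$. By (a), replacing $\nabla\psi'(\mu^N_t)$ by $\nabla z_{t+\tau_t}$ changes the martingale by a term of variance at most $C(T/N+1)/N=o(T/N)$.
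\end{proof}

For a bounded $\varphi:\mathsf Y\to\RR^k$ put $G\varphi(x)=\int G(x,y)\varphi(y)dy$ and $g(t)=\int q_t\,G\varphi$. The function $g$ is smooth and periodic. By (A3) and compactness of $\RR/\Pi\mathbb Z$, we can choose $\varphi$ so that, for all large $l$,
\begin{equation}\label{eq:visible}
\inf_{u\in\RR}\ \sum_{n=1}^l|g'(n+u)|^2\ge cl .
\end{equation}

\begin{lem}\label{lem:lin}
Let $\varphi$ be bounded, and let the observed particle solve $dX_t=\mathsf b_tdt+\sigma(X_t)dW_t$ with a bounded adapted drift. Let $r$ be an integer, and let $u$ and $w_n$ be $\mathscr F_r$-measurable, with $|w_n|\le1$. Then
$$
\Big|\sum_{n=r+1}^{r+l}w_n\cdot\{\varphi(Y_n)-g(n+u)\}\Big|_p\le C\sqrt l+C\sum_{n=r+1}^{r+l}\ \sup_{n-1\le t\le n}|\mathsf b_t-b(X_t,q_{t+u})|_p .
$$
\end{lem}

\begin{proof}
The terms $w_n\cdot\{\varphi(Y_n)-G\varphi(X_n)\}$ are bounded martingale differences, so we may replace $\varphi(Y_n)$ by $G\varphi(X_n)$. Let $P_{n,k}$ be the transition operators for the drift $b(\cdot,q_{t+u})$. They carry $q_{n+u}$ to $q_{k+u}$ and satisfy Doeblin's condition. Hence the functions
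$$
H_n=\sum_{k=n}^{r+l}w_k\cdot\{P_{n,k}G\varphi-g(k+u)\}
$$
are uniformly bounded. Up to a bounded term, the sum equals $\sum_n\{H_n(X_n)-P_{n-1,n}H_n(X_{n-1})\}$. Each summand is a bounded martingale difference plus its conditional mean given $\mathscr F_{n-1}$. By \eqref{eq:gp}, that mean is at most
$$
C\,\EE\Big[\int_{n-1}^n|\mathsf b_t-b(X_t,q_{t+u})|^2dt\,\Big|\,\mathscr F_{n-1}\Big]^{1/2}
$$
in absolute value. The inequalities of Burkholder and Minkowski finish the proof.
\end{proof}

Suppose that $\theta=\theta_0$ and $l\le3\sqrt N$. By Lemma \ref{lem:phase}(a,b), the bound in Lemma \ref{lem:lin} is then $C\sqrt l$, both for $r\ge t_0$, $u=\tau_r$ and for $r=u=0$. We use this to follow the phase with a phase-locked loop, a standard device in communications \cite{vit}.

\begin{lem}\label{lem:track}
Let $T^2/N\to\infty$. There is a statistic $\widehat\tau(Y_{1:T})$ such that $\widehat\tau-\tau_T=O_P(N^{-1/4})$ in the particle system at $\theta_0$. The same statistic is $O_P(N^{-1/4})$ under $\PP^\infty_{\theta_0}$.
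\end{lem}

\begin{proof}
Split $(t_0,T]$ into windows $(r_j,r_{j+1}]$ of integer length between $\sqrt N$ and $3\sqrt N$. Take $\varphi$ as in \eqref{eq:visible}. Set $\widehat\tau_0=0$ and, with sums over the $j$-th window,
$$
\widehat\tau_{j+1}=\widehat\tau_j+\frac{\sum_ng'(n+\widehat\tau_j)\cdot\{\varphi(Y_n)-g(n+\widehat\tau_j)\}}{\sum_n|g'(n+\widehat\tau_j)|^2}.
$$
Let $e_j=\widehat\tau_j-\tau_{r_j}$. Taylor's formula gives $g(n+\tau_{r_j})=g(n+\widehat\tau_j)-g'(n+\widehat\tau_j)e_j+O(e_j^2)$. Together with \eqref{eq:visible}, Lemma \ref{lem:lin} and Lemma \ref{lem:phase}(b), this yields
$$
|e_{j+1}|\le Ce_j^2+\eta_j,\qquad |\eta_j|_p\le CN^{-1/4}\quad\text{for every }p .
$$
There are at most $N^m$ windows. With probability tending to one, $|e_0|$ and all the $\eta_j$ are therefore at most $N^{-1/6}$. On this event $|e_j|\le2N^{-1/6}$ for every $j$, and the last error is at most $CN^{-1/3}$ plus the last $\eta_j$. Let $\widehat\tau$ be the last iterate. Under $\PP^\infty_{\theta_0}$ the same argument applies with $\tau=0$.
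\end{proof}

We next study deterministic clock errors. The drift $\bar b(t,x)=b(x,\mu_t)$ has bounded derivatives of all orders for $t\ge0$, as one sees by differentiating the weak equation for $\mu_t$ repeatedly. Extend it to $t<0$ with the same property, and let $\mathsf p_u$ be its transition density from time $u$ to time $u+1$.

For $\mathbf u=(u_1,\dots,u_T)$, consider the model whose drift on $(n-1,n]$ is $\bar b(t+u_n,\cdot)$. Let $\ell_n(\mathbf u)$ be the logarithm of the conditional density of $Y_n$ given $Y_{1:n-1}$. Put
$$
d_n=\partial_u\ell_n(u,\dots,u)\big|_{u=0},\qquad\text{so that}\qquad J_T=\sum_{n\le T}\EE d_n^2 .
$$
For $f\in C[0,1]$, let $\QQ_f$ be the law of $Y_{1:T}$ when $u_n=T^{-1/2}f(n/T)$. Thus $\QQ_0=\PP^\infty_{\theta_0}$.

\begin{lem}\label{lem:hmm}
The limit $J$ exists and lies in $(0,\infty)$. Under $\QQ_0$, the process $Z_T(s)=(JT)^{-1/2}\sum_{n\le sT}d_n$ converges to a standard Brownian motion. If $f_T\to f$ uniformly, then
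$$
\log\frac{d\QQ_{f_T}}{d\QQ_0}=\sqrt J\int_0^1f\,dZ_T-\frac J2\int_0^1f^2+o_P(1).
$$
\end{lem}

\begin{proof}
\emph{Step 1: derivative bounds.} Consider the shifts $t\mathbf u$, and let dots denote derivatives in $t$. The density $\pi_n$ of $X_n$ given $Y_{1:n-1}$ satisfies
$$
\pi_{n+1}(x')\propto\int\pi_n(x)G(x,Y_n)\,\mathsf p(x,x')dx,\qquad \mathsf p=\mathsf p_{n+tu_{n+1}} .
$$
Let $\mathcal B_{x'}$ be the probability measure in $x$ proportional to the integrand. As $\mathsf p$ is bounded above and below, this kernel contracts oscillations by a factor $\rho<1$, whatever the data. Put $U_n=\log\pi_n$ and $A=\log\mathsf p$. Up to terms that are constant in $x'$,
$$
\dot U_{n+1}=\mathcal B_{x'}(\dot U_n+\dot A),\qquad
\ddot U_{n+1}=\mathcal B_{x'}(\ddot U_n+\ddot A)+\operatorname{Var}_{\mathcal B_{x'}}(\dot U_n+\dot A).
$$
These recursions bound the oscillations of $\dot U_n$ and $\ddot U_n$. The identities $\int\pi_n\dot U_n=\int\pi_n(\ddot U_n+\dot U_n^2)=0$ then bound their suprema. Since $\ell_n=\log\int\pi_nG(\cdot,Y_n)$, we obtain
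\begin{equation}\label{eq:deriv}
|\dot\ell_n|\le C\sum_{k\le n}\rho^{n-k}|u_k|,\qquad|\ddot\ell_n|\le C\max_k|u_k|^2 .
\end{equation}
In particular the $d_n$ are bounded martingale differences.

\emph{Step 2: a law of large numbers.} Take the periodic model with drift $b(\cdot,q_\cdot)$, start it from $q_{t-l}$ at time $t-l$, and observe it at times $t-l+1,\dots,t$. Let $\ell^l(t;\cdot)$ be the logarithmic predictive density of the last observation. It is periodic in $t$. By the argument of Step 1, its first two derivatives in $t$ are bounded uniformly in $l$.

With transition densities bounded above and below, the filter forgets its initial law geometrically, uniformly in the data \cite[Section 4.3]{cmr}. Also, $\mathsf p_u$ approaches its periodic counterpart as $u\to\infty$. After enlarging $\rho<1$ if necessary, it follows that
$$
\sup_{|u|\le1}\big|\ell_n(u,\dots,u)-\ell^l(n+u;Y_{n-l+1:n})\big|\le C\rho^l+o(1)\qquad(n\to\infty),
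$$
uniformly in the data. The second derivatives are bounded, so interpolation gives
$$
|d_n-\partial_t\ell^l(n;Y_{n-l+1:n})|\le C\rho^{l/2}+o(1).
$$
For fixed $l$, averages of $(\partial_t\ell^l)^2$ concentrate at their means, because $(Y_n)$ is geometrically mixing. The $n$-th mean differs by $o(1)$ from the value at $n$ of a continuous periodic function, and such values have a Ces\`aro limit. Letting $l\to\infty$ shows that $J<\infty$ exists and that $T^{-1}\sum_{n\le sT}d_n^2\to Js$ in probability.

\emph{Step 3: the expansion.} Take $u_n=T^{-1/2}f_T(n/T)$. The variables $\eta_n=e^{\ell_n(\mathbf u)-\ell_n(0)}-1$ are martingale differences. Apply the first bound in \eqref{eq:deriv} to the direction $(u_k-u_n)_k$ and the second to $\mathbf u$. This gives
$$
\eta_n=T^{-1/2}f(n/T)d_n+o(T^{-1/2}),
$$
uniformly in $n$ and in the data. The errors are again martingale differences, so their sum tends to zero in $L^2$. By Step 2,
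$$
\sum_n\log(1+\eta_n)=T^{-1/2}\sum_nf(n/T)d_n-\frac J2\int_0^1f^2+o_P(1).
$$

\emph{Step 4: positivity.} If $J=0$, Step 3 gives $\|\QQ_h-\QQ_0\|_{\tv}\to0$ for each constant $h$. Under $\QQ_h$, however, Lemma \ref{lem:lin} with $u=hT^{-1/2}$ gives
$$
T^{-1/2}\sum_ng'(n)\cdot\{\varphi(Y_n)-g(n)\}=\frac hT\sum_n|g'(n)|^2+R_T,\qquad\limsup_T|R_T|_2\le C,
$$
where $C$ does not depend on $h$. By \eqref{eq:visible}, this statistic separates $\QQ_h$ from $\QQ_0$ for large $h$. So $J>0$. The convergence of $Z_T$ now follows from Step 2 and the martingale central limit theorem.
\end{proof}

The next lemma says that, once labels are forgotten, independent particles remember little besides the smooth statistics of their initial configuration. The idea of hiding a point among uniformly distributed ones comes from the shuffle model of privacy \cite{balle}.

\begin{lem}\label{lem:shuffle}
Let $k$ be a smooth positive transition density on $\TT^d$. For $x=(x_1,\dots,x_N)$ with empirical measure $\mu_x$, let $\mathcal K_x$ be the law of the empirical measure of independent points with densities $k(x_i,\cdot)$. Then
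$$
\|\mathcal K_x-\mathcal K_{x'}\|_{\tv}\le C\sqrt N\,\|\mu_x-\mu_{x'}\|+\frac CN\sum_i|x_i-x'_i| ,
$$
where $C$ depends only on $\min k$ and on bounds for finitely many derivatives of $k$.
\end{lem}

\begin{proof}
Normalize Lebesgue measure to have mass one, and choose $a\in(0,1)$ with $k\ge a$. Fix a symmetric function $H$ on $(\TT^d)^N$ with $|H|\le1$. Write $[f_1,\dots,f_N]=\int H\,f_1\otimes\dots\otimes f_N$, which is symmetric and multilinear. If $f,f'$ have integral zero and the dots stand for probability densities bounded below by $a$, we claim that
\begin{equation}\label{eq:blanket}
|[f,\dots]|\le CN^{-1/2}\|f\|_{L^2},\qquad|[f,f',\dots]|\le CN^{-1}\|f\|_{L^2}\|f'\|_{L^2}.
\end{equation}
Each of those densities is a mixture that gives weight $a$ to the uniform law. Condition on which of them select the uniform component, say $n$ of them, and on the remaining points. By symmetry, the two expressions become expectations of $H$ multiplied by
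$$
\frac1{n+1}\sum_{l=1}^{n+1}f(U_l)\qquad\text{and}\qquad\frac1{(n+1)(n+2)}\sum_{l\ne l'\le n+2}f(U_l)f'(U_{l'}),
$$
where the $U_l$ are independent and uniform. These have $L^2$ norms at most $\|f\|_{L^2}/\sqrt{n+1}$ and $\sqrt2\|f\|_{L^2}\|f'\|_{L^2}/(n+1)$. Since $n$ is binomial, $\EE(n+1)^{-1}\le C/N$, and \eqref{eq:blanket} follows.

Now put $f_i=k(x'_i,\cdot)-k(x_i,\cdot)$ and $\rho_i=k(x_i,\cdot)+tf_i$ for $t\in[0,1]$. By symmetry,
$$
\frac d{dt}[\rho_1,\dots,\rho_N]=\Big[\sum_if_i,\rho_2,\dots,\rho_N\Big]+\sum_{i\ge2}\big[f_i,\rho_1-\rho_i,(\rho_j)_{j\ne1,i}\big].
$$
We have $\|\sum_if_i\|_{L^2}\le CN\|\mu_x-\mu_{x'}\|$ and $\|f_i\|_{L^2}\le C|x_i-x_i'|$. Apply \eqref{eq:blanket}, integrate in $t$ and take the supremum over $H$.
\end{proof}

Put $v^\perp=v-(\beta/D)\sigma^\top\nabla z$. By \eqref{eq:const},
\begin{equation}\label{eq:perp}
\langle v^\perp\cdot\sigma^\top\nabla z\rangle=0,\qquad F^\perp:=\langle|v^\perp|^2\rangle=F-\beta^2/D .
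\end{equation}

\begin{lem}\label{lem:blind}
Let $\theta=\theta_0$ and $T^2/N\to\infty$. For every $h\in\RR$,
$$
\EE\big[e^{ihS_T(v^\perp)}\,\big|\,Y_{1:T}\big]\to e^{-h^2F^\perp/2}\quad\text{in }L^1 .
$$
\end{lem}

\begin{proof}
\emph{Step 1: a control with no final effect.} The first identity in \eqref{eq:perp} is the Fredholm condition for
$$
\partial_t\nu_t=\mathcal A'(q_t)\nu_t-\operatorname{div}(q_t\sigma v^\perp_t)
$$
to have a $\Pi$-periodic solution of mass zero. Fix such a solution, which is smooth. Since $q_t>0$, there is a smooth periodic vector field $w$ with $-\operatorname{div}(q_t\sigma w_t)=\nu_t$.

Fix an integer $L\ge4$. Take a smooth $\chi:[0,L]\to[0,1]$ with $|\chi'|\le2$, $\chi(0)=0$, $\chi=1$ on $[1,L-2]$ and $\chi=0$ on $[L-1,L]$. For a phase $u$ define
$$
\mathsf c^u_t=\chi(t)v^\perp_{t+u}+\chi'(t)w_{t+u}.
$$
Linearize the equation along $q_{t+u}$ and force it by $-\operatorname{div}(q_{t+u}\sigma\mathsf c^u_t)$. The solution started from zero is $\chi(t)\nu_{t+u}$, which vanishes at time $L-1$.

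Let $r_k=\lceil N^{1/4}\rceil+kL$, and consider the blocks $(r_k,r_{k+1}]$ contained in $(0,T]$. Put $u_k=\psi_0(\mu^N_{r_k})$ if $\mu^N_{r_k}\in\mathcal U$, and $u_k=0$ otherwise. Define
$$
R_k=\frac1{\sqrt N}\sum_{i=1}^N\int_{r_k}^{r_{k+1}}\mathsf c^{u_k}_{t-r_k}(X^i_t)\cdot dW^i_t .
$$
Its quadratic variation $[R_k]$ is at most $CL$.

Let $\Xi_t$ be the pair formed by the position of the observed particle and $\mu^N_t$. Let $\mathcal G_k$ be generated by $\Xi_{r_k}$, $\Xi_{r_{k+1}}$ and the observations in block $k$, and set $\bar R_k=\EE[R_k\mid\mathcal G_k]$. By exchangeability, the joint law of $R_k$, $\Xi_{r_{k+1}}$ and these observations, given $\mathscr F_{r_k}$, depends only on $\Xi_{r_k}$.

\emph{Step 2: one block.} We prove that, for fixed $L$,
\begin{equation}\label{eq:block}
\max_k\EE\bar R_k^2\to0 .
\end{equation}
The fourth moments of $R_k$ are bounded. By Lemma \ref{lem:phase}(a), it is therefore enough to prove that $\EE|\bar R|\to0$ for a block started at time zero from a deterministic configuration with $\|\mu^N_0-q_u\|\le AN^{-1/2}$, where $A$ is fixed. All estimates in this step are uniform over these configurations and over $u$.

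For $|a|\le1$, tilt the law by $\mathcal E_a=\exp(aR-a^2[R]/2)$. This adds $aN^{-1/2}\sigma\mathsf c^u_t$ to the drift of each particle in the population. We claim that
\begin{equation}\label{eq:claim}
\text{the tilted and untilted laws of }(\Xi_L,Y_{1:L})\text{ merge in total variation.}
\end{equation}
This says that $\EE[\mathcal E_a\mid\Xi_L,Y_{1:L}]\to1$ in $L^1$. Since $\EE|\mathcal E_a-1-aR|\le C_La^2$, it implies $\limsup\EE|\bar R|\le C_L|a|$. Letting $a\to0$ then proves \eqref{eq:block}.

To prove \eqref{eq:claim}, drive the two systems by the same Brownian motions and mark the tilted one with a tilde. Lemmas \ref{lem:poc} and \ref{lem:iso} and Gronwall's lemma give, for $t\le L$,
\begin{equation}\label{eq:sync}
|\tilde X^i_t-X^i_t|_p+|\mu^N_t-q_{t+u}|_p+|\tilde\mu^N_t-q_{t+u}|_p\le C_{A,L}N^{-1/2}.
\end{equation}
In each system, change the drift of the observed particle to $b(\cdot,q_{t+u})$. In the network model, also remove that particle from the empirical measure, which changes each of the other drifts by $O(1/N)$. By \eqref{eq:gp} and \eqref{eq:sync}, these changes cost $O(N^{-1/2})$ in total variation.

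The observed particle is now independent of the others and has the same law in both systems. The others form an autonomous system of $N$ or $N-1$ particles, for which \eqref{eq:sync} still holds. We keep the same notation for it. It remains to compare the laws of $\mu^N_L$ and $\tilde\mu^N_L$.

Put $\eta_t=\sqrt N(\tilde\mu^N_t-\mu^N_t)$. By \eqref{eq:sync}, $\eta_t$ has bounded moments in $H^{-d-2}$. Given a smooth $f$, let $f_t$ solve the backward adjoint of the linearized equation along $q_{t+u}$, with $f_{L-1}=f$. Apply It\^o's formula to $\int f_t\,d\eta_t$. The martingale part is
$$
N^{-1/2}\sum_i\int\big\{(\sigma^\top\nabla f_t)(\tilde X^i_t)-(\sigma^\top\nabla f_t)(X^i_t)\big\}\cdot dW^i_t ,
$$
which is $O(N^{-1/2})$ in $L^2$. The error from linearizing $\mathcal A$ is at most
$$
C\|\eta_t\|\big(\|\mu^N_t-q_{t+u}\|+\|\tilde\mu^N_t-q_{t+u}\|\big).
$$
Hence, with an error of order $N^{-1/2}$ in $L^1$, $\int f\,d\eta_{L-1}$ equals
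$$
a\int_0^{L-1}\!\!\int\nabla f_t\cdot\sigma\mathsf c^u_t\,q_{t+u}\,dx\,dt=a\,\chi(L-1)\int f\,\nu_{L-1+u}=0 .
$$
So every Fourier coefficient of $\eta_{L-1}$ tends to zero. With the bound in $H^{-d-2}$, this gives $\EE\|\eta_{L-1}\|\to0$.

The control is off after time $L-1$. On $[L-1,L-1+\varsigma]$, with $0<\varsigma<1$, replace both systems by independent particles with drift $b(\cdot,q_{t+u})$. By \eqref{eq:gp} and \eqref{eq:sync}, this costs at most $C_{A,L}\sqrt\varsigma$. Apply Lemma \ref{lem:shuffle} conditionally on the two configurations at time $L-1$. The distance between the laws of the empirical measures at time $L-1+\varsigma$ is then at most
$$
C_{A,L}\sqrt\varsigma+C_{\varsigma,A,L}\big(\EE\|\eta_{L-1}\|+N^{-1/2}\big).
$$
From then on both empirical measures follow the same Markov kernel, so the distance cannot grow. Letting $N\to\infty$ and then $\varsigma\to0$ proves \eqref{eq:claim}.

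\emph{Step 3: summing the blocks.} Compare the integrands of $R_k$ and $S_T(v^\perp)$. They are bounded uniformly in $L$. Before time $\zeta$, and outside three time units in each block, they differ by at most $C|\tau_t-\tau_{r_k}|$. The blocks cover all but $o(T)$ of $[0,T]$. By Lemma \ref{lem:phase}(a,b,c),
$$
\limsup\Big|S_T(v^\perp)-T^{-1/2}\sum_kR_k\Big|_2^2\le\frac CL,\qquad
\limsup\EE\Big|\frac1T\sum_kR_k^2-F^\perp\Big|\le\frac CL .
$$
For the second bound we also used that the $R_k^2-[R_k]$ are martingale differences with bounded variances.

Let $\mathcal G$ be generated by $Y_{1:T}$ and all the $\Xi_{r_k}$. By the Markov property noted in Step 1, the $R_k$ are independent given $\mathcal G$, with conditional means $\bar R_k$. These means are themselves martingale differences. So \eqref{eq:block} shows that $T^{-1/2}\sum_k\bar R_k$ and $T^{-1}\sum_k\bar R_k^2$ tend to zero in $L^1$.

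The conditional variance of $T^{-1/2}\sum_kR_k$ is therefore within $C/L+o(1)$ of $F^\perp$ in $L^1$. Also $T^{-3/2}\sum_k\EE|R_k-\bar R_k|^3\to0$. Lyapunov's bound for characteristic functions, applied conditionally on $\mathcal G$, gives
$$
\limsup\EE\Big|\EE\big[e^{ihS_T(v^\perp)}\mid\mathcal G\big]-e^{-h^2F^\perp/2}\Big|\le C_hL^{-1/2}.
$$
The same bound holds with $Y_{1:T}$ in place of $\mathcal G$, by Jensen's inequality. Let $L\to\infty$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lan} and \ref{thm:tv}}\label{app:main}

\begin{proof}
One may define $\Delta_T$ as $1/2$ plus the log-likelihood ratio at $h_T=1$. It is therefore enough to prove the expansion along subsequences on which $\lambda_{T,N}\to\lambda\in[0,\infty]$.

\emph{Case 1: $\lambda<\infty$.} Let $\beta\sqrt J\,T^{3/2}\delta\to\gamma$, so that $\epsilon=O(1/T)$. The drifts of the network model differ by $O(1/N)$ from those of the tracer model with $N-1$ particles. By \eqref{eq:gp}, their distance is $O(\sqrt{T/N})=o(1)$. So we need only treat the tracer model and $N=\infty$.

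Put $f_T(s)=\sqrt T\,\tau_{sT}$. Conditioning on the population and using \eqref{eq:gp}, we get
$$
\|\PP^N_\theta-\EE\QQ_{f_T}\|_{\tv}^2\le C\int_0^T\EE\sup_x\big|b_\theta(x,\mu^N_t)-\bar b(t+\tau_{\lceil t\rceil},x)\big|^2dt .
$$
For fixed $t_1$, the integral over $[0,t_1]$ is $O(\epsilon^2)$, by Lemmas \ref{lem:poc} and \ref{lem:phase}(b). For $t>t_1$, compare both drifts with $b(x,q_{t+\tau_t})$. Lemma \ref{lem:phase}(a,b) bounds the integrand by
$$
C\big\{\epsilon^2+e^{-ct}+\PP(|\tau_t|>1)\big\}\le C(T^{-2}+e^{-ct}).
$$
Letting $T\to\infty$ and then $t_1\to\infty$ shows that $\|\PP^N_\theta-\EE\QQ_{f_T}\|_{\tv}\to0$.

By Skorokhod's theorem, we can realize the data for all $T$, under $\QQ_0$, on one probability space so that $Z_T\to Z$ uniformly almost surely. Then $\int f\,dZ_T\to\int f\,dZ$ in probability for continuous $f$, by approximation with step functions. For deterministic $f_T\to f$, Lemma \ref{lem:hmm} now gives
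$$
\frac{d\QQ_{f_T}}{d\QQ_0}\to\exp\Big(\sqrt J\int f\,dZ-\frac J2\int f^2\Big)
$$
in probability. Both sides have mean one, so the convergence holds in $L^1$.

On an independent space, realize the convergence in Lemma \ref{lem:phase}(d) almost surely. The $L^1$ distances are at most two, so we can integrate over that space and obtain
\begin{equation}\label{eq:limitlr}
\frac{d\PP^N_\theta}{d\PP^\infty_{\theta_0}}\to\mathsf L_\lambda(\gamma):=\EE_B\exp\Big(\int_0^1(\gamma s+\lambda B_s)dZ_s-\frac12\int_0^1(\gamma s+\lambda B_s)^2ds\Big)\quad\text{in }L^1 .
\end{equation}
The limit is positive. It is the density, with respect to Wiener measure, of the Gaussian process
$$
dZ_s=(\gamma s+\lambda B_s)ds+dB'_s,
$$
where $B'$ is a Brownian motion independent of $B$. For $\gamma=0$ this is Wiener measure only if $\lambda=0$. This proves Theorem \ref{thm:tv} for $\lambda<\infty$.

When $\gamma=0$, the integrals $\int f\,dZ$ of this process have covariance operator $I+\lambda^2\mathsf K$, where $\mathsf K$ has kernel $s\wedge t$. Put
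$$
\phi_\lambda(s)=\frac{\sinh\lambda s}{\lambda\cosh\lambda},\qquad\phi_0(s)=s .
$$
Since $\phi_\lambda''=\lambda^2\phi_\lambda$, $\phi_\lambda(0)=0$ and $\phi_\lambda'(1)=1$, we have $(I+\lambda^2\mathsf K)\phi_\lambda(s)=s$. Integration gives $\int_0^1s\phi_\lambda(s)ds=\iota(\lambda)$. The Cameron--Martin formula and \eqref{eq:limitlr} yield
\begin{equation}\label{eq:lan1}
\log\frac{d\PP^N_\theta}{d\PP^N_{\theta_0}}=\gamma\int_0^1\phi_\lambda\,dZ_T-\frac{\gamma^2}2\iota(\lambda)+o_P(1).
\end{equation}
This holds under $\PP^\infty_{\theta_0}$ and, by contiguity, under $\PP^N_{\theta_0}$. Under the latter, \eqref{eq:limitlr} shows that $\int\phi_\lambda\,dZ_T\Rightarrow\mathcal N(0,\iota(\lambda))$. Taking $\gamma=\operatorname{sgn}(\beta)h/\sqrt{\iota(\lambda)}$ proves Theorem \ref{thm:lan} in this case.

\emph{Case 2: $\lambda=\infty$.} Let $\sqrt{NT}(\theta-\theta_0)\to a$. We work in the particle system at $\theta_0$. Let $e^\Lambda$ be the likelihood ratio of $\theta$ to $\theta_0$ for the complete paths. By Girsanov's theorem and Lemma \ref{lem:phase}(a,c),
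\begin{equation}\label{eq:complete}
\Lambda=aS_T(v)-\frac{a^2}2F+o_P(1).
\end{equation}
The tracer, if present, contributes $O_P(N^{-1/2})$. The quadratic variation of the martingale part of $\Lambda$ is bounded, so $e^\Lambda$ is bounded in $L^2$.

Define the statistic
$$
\Delta'_T=\sqrt{\frac N{DT}}\,(\widehat\tau-\omega^NT).
$$
In this case $N^{-1/4}=o(\sqrt{T/N})$. Lemmas \ref{lem:track} and \ref{lem:phase}(e) therefore give $\Delta'_T=D^{-1/2}S_T(\sigma^\top\nabla z)+o_P(1)$. By Lemma \ref{lem:phase}(c) and the martingale central limit theorem, $\Delta'_T\Rightarrow\mathcal N(0,1)$. Using \eqref{eq:perp}, we can write
$$
\Lambda=\Big\{\frac{a\beta}{\sqrt D}\Delta'_T-\frac{a^2\beta^2}{2D}\Big\}+\Big\{aS_T(v^\perp)-\frac{a^2}2F^\perp\Big\}+o_P(1).
$$
The first bracket is a tight function of the data. By Lemma \ref{lem:blind}, the conditional law of $S_T(v^\perp)$ given the data converges weakly, in probability, to $\mathcal N(0,F^\perp)$. Apply this to $\min(e^\Lambda,A)$, and then let $A\to\infty$ using the $L^2$ bound. We obtain
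$$
\frac{d\PP^N_\theta}{d\PP^N_{\theta_0}}=\EE[e^\Lambda\mid Y_{1:T}]=\exp\Big(\frac{a\beta}{\sqrt D}\Delta'_T-\frac{a^2\beta^2}{2D}\Big)+o_P(1).
$$
Since $\II_{T,N}\sim\beta^2NT/D$, this proves Theorem \ref{thm:lan}.

Finally, choose $\rho_T$ with $N^{-1/4}\ll\rho_T\ll\sqrt{T/N}$. By Lemma \ref{lem:track}, the event $\{|\widehat\tau|\le\rho_T\}$ has probability tending to one under $\PP^\infty_{\theta_0}$. It confines $\Delta'_T$ to a deterministic interval of vanishing length, so its probability under $\PP^N_{\theta_0}$ tends to zero. This completes the proof of Theorem \ref{thm:tv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kur}}\label{app:kur}

\begin{proof}
By equivariance we may take $\theta_0=1$.

\emph{Step 1: the assumptions and constants.} We use two known results for $\theta=0$ and $K>\sigma^2$.
\begin{itemize}
\item The linearization at $q$ is self-adjoint in a weighted $H^{-1}$ space of zero-mass distributions. Its spectrum is discrete and non-positive, and its kernel is spanned by $q'$ \cite{bgp10}.
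\item A solution whose initial density has a non-zero first Fourier coefficient converges to a rotation of $q$ \cite{gpp}.
\end{itemize}
The second result applies to $\mu_t$ at a small positive time. By reflection symmetry, the limit is centred at $x_0$. Returning to $\theta_0=1$ gives (A2) with $q_t=q(\cdot-x_0-t)$ and $\Pi=2\pi$.

In the rotating frame, the linearization is $\nu\mapsto\{q(\tfrac12\sigma^2\nu/q-K\cos*\nu)'\}'$. Put $c_0=1/(2\pi\mathrm I_0(\kappa)^2)$. The function $1-c_0/q$ has integral zero, so we can define a periodic $z$ by
$$
z'=\frac{1-c_0/q}{1-2\pi c_0}.
$$
Integrating by parts twice, the integral of $z$ against the linearization is a multiple of
$$
\int\nu\,\big(\tfrac12\sigma^2\log q-K\cos*q\big)'=0 .
$$
Also $\int z'q=1$. Thus $z(\cdot-x_0-t)$ is the phase response, $\beta=1$, and $D=\sigma^2\int(z')^2q=\sigma^2/(1-2\pi c_0)$.

For $\varphi(y)=e^{iy}$ we have $g(t)=g_0e^{it}$, where $g_0=e^{ix_0}\EE[e^{i\varepsilon_1}]\,\mathrm I_1(\kappa)/\mathrm I_0(\kappa)\neq0$. So (A3) holds, and Theorems \ref{thm:lan} and \ref{thm:tv} apply.

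\emph{Step 2: a bound on the Fisher information.} By Girsanov's formula, the likelihood is positive and smooth in $\theta$. Its Fisher information is at most that of any larger experiment. Observing all paths gives at most $(N+1)T/\sigma^2$.

Alternatively, observe the path of the measured particle, together with $X^i_t-\theta t$ for each hidden particle. In these coordinates the $\theta$-derivative of the drift is $O(1+t)$ for the measured particle and $O(t/N)$ for each hidden one. This gives at most $CT^3$, and the same bound holds for $N=\infty$. Since $\II_{T,N}\asymp\min(T^3,NT)$, the Fisher information of the data is at most $C\II_{T,N}$.

\emph{Step 3: an equivariant estimator with the right rate.} Put $l=\lfloor\min(T/3,\sqrt N)\rfloor$. Let $\bar\theta$ maximize
$$
\vartheta\mapsto\operatorname{Re}\Big(\overline{g_0}\sum_{n\le l}e^{i(Y_n-n\vartheta)}\Big),
$$
with ties broken uniformly at random. By Lemma \ref{lem:lin}, the trigonometric polynomial $\sum_{n\le l}(e^{iY_n}-g_0e^{in})e^{-in\vartheta}$ has fourth moment $O(l^2)$ at each $\vartheta$. Nikolskii's inequality $\sup|f|^4\le Cl\int|f|^4$, valid for degree at most $l$, shows that its supremum is $O_P(l^{3/4})$. Since $\sum_{n\le l}(1-\cos nu)\ge cl$ for $1/l\le|u|\le\pi$, we have $|\bar\theta-1|\le1/l$ with probability tending to one.

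Let $k=\lfloor T/l\rfloor-1\ge2$. For $1\le j\le k$, let $A_j$ be the argument of $\sum_{jl<n\le(j+1)l}e^{i(Y_n-n\bar\theta)}$. Taking each difference in $(-\pi,\pi]$, set
$$
\widetilde\theta=\bar\theta+\frac1{(k-1)l}\sum_{j=1}^{k-1}(A_{j+1}-A_j).
$$
The $A_j$ are invariant under $y_n\mapsto y_n+n\vartheta$, so $\widetilde\theta$ is equivariant.

The weights $e^{-in\bar\theta}$ are known at time $l$, so Lemma \ref{lem:lin} applies in each window with $u=\tau_{jl}$. On the event $|\bar\theta-1|\le1/l$, the sum of $e^{in(1-\bar\theta)}$ over a window has modulus at least $l/2$. On that event,
$$
A_j=\arg g_0+\tau_{jl}+(1-\bar\theta)\big(jl+\tfrac{l+1}2\big)+e_j\pmod{2\pi},\qquad|e_j|_p\le Cl^{-1/2}.
$$
As $T$ is at most a power of $l$, the largest of the $|e_j|$ and $|\tau_{(j+1)l}-\tau_{jl}|$ tends to zero in probability. With probability tending to one no difference is wrapped, and then
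$$
\widetilde\theta-1=\frac{\tau_{kl}-\tau_l+e_k-e_1}{(k-1)l}.
$$
Now $x_0+\psi_0(\mu)$ is the centre of the limit of the flow at $\theta=0$ started from $\mu$. In the rotating frame, reflection about $x_0$ therefore changes the sign of $\tau$, and it preserves the law of the system. So $\tau_t$ has a symmetric law, up to an event of vanishing probability. With Lemma \ref{lem:phase}(e), this forces $\tau_t=O_P(\sqrt{T/N})$. For $N=\infty$ we simply have $\tau=0$. Since $l^{-1/2}\le C(T^{-1/2}+\sqrt{T/N})$, the variable $U=\II_{T,N}^{1/2}(\widetilde\theta-1)$ is tight.

\emph{Step 4: the global maximizer.} Let $\mathcal Z(h)$ be the likelihood ratio of $1+h\II_{T,N}^{-1/2}$ to $1$. Here $h$ lies on a circle of length $2\pi\II_{T,N}^{1/2}$, and $|\cdot|$ denotes the distance to zero on that circle. Step 2 gives $\EE|(\mathcal Z^{1/2})'(h)|^2\le C$, so $\mathcal Z$ is tight in $C[-R,R]$ for each $R$. By Theorem \ref{thm:lan},
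\begin{equation}\label{eq:unif}
\sup_{|h|\le R}\big|\mathcal Z(h)-e^{h\Delta_T-h^2/2}\big|\to0\quad\text{in probability.}
\end{equation}
Fix $A>0$. A change of measure and equivariance give
$$
\EE\big[1_{\{|U|\le A\}}\{\mathcal Z(h)+|\mathcal Z'(h)|\}\big]=\EE\big[1_{\{|U+h|\le A\}}\{1+|\mathcal Z'(0)|\}\big].
$$
For large $T$ we have $\sup_{|h|\ge R}\mathcal Z\le\int_{|h|\ge R}(\mathcal Z+|\mathcal Z'|)$. Integrating the last identity over $|h|\ge R$ and using the Cauchy--Schwarz inequality, we find
$$
\PP\Big(\sup_{|h|\ge R}\mathcal Z(h)\ge1\Big)\le\PP(|U|>A)+CA\,\PP(|U|\ge R-A)^{1/2}.
$$
The right side is small if we choose $A$ large and then $R$ large. Since $\mathcal Z(0)=1$, every global maximizer is tight. By \eqref{eq:unif} it equals $\Delta_T+o_P(1)$. This proves part 1.

\emph{Step 5: the misspecified estimators.} By part 1, \eqref{eq:lan1} and contiguity, under either law,
$$
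\sqrt{JT^3}\,(\widehat\theta^N-1)=\frac1{\iota(\lambda)}\int_0^1\phi_\lambda\,dZ_T+o_P(1),\qquad
\sqrt{JT^3}\,(\widehat\theta^\infty-1)=3\int_0^1s\,dZ_T(s)+o_P(1).
$$
Under $\PP^\infty_1$, $Z_T$ converges to Brownian motion. The first integral has limiting variance $\int\phi_\lambda^2/\iota(\lambda)^2=3V(\lambda)$. The difference has limiting variance
$$
\int_0^1\Big(\frac{\phi_\lambda(s)}{\iota(\lambda)}-3s\Big)^2ds=3V(\lambda)-3 ,
$$
which is positive for $\lambda>0$ because $\phi_\lambda$ is not linear.

Under $\PP^N_1$, \eqref{eq:limitlr} shows that $3\int s\,dZ_T$ is asymptotically centred Gaussian with variance
$$
3+9\lambda^2\operatorname{Var}\Big(\int_0^1sB_s\,ds\Big)=3+\frac65\lambda^2 .
$$
Dividing these variances by three gives part 2.
\end{proof}

\end{document}
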